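# Limits of Approximate Replicability for Proper Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A classification method is approximately replicable if two runs on independent training sets, with the same random seed, return classifiers that agree on most of the population. Every class of finite VC dimension can be learned agnostically in this way, but the known general methods return an ensemble instead of a member of the class. We prove that leaving the class is unavoidable. We construct a class of VC dimension 2 for which no accurate proper learner is approximately replicable, whatever its sample size. As the learner becomes more accurate, the worst-case expected disagreement between its two runs tends to 1/2, the largest value possible. Votes among a bounded number of members of the class fail as well. We then give a proper method that divides the data into subsamples and takes a shared random quantile of the local estimates. It is approximately replicable, with polynomial sample size, for classes of VC dimension 1 and for every class definable in an o-minimal structure. The latter include halfspaces and neural networks of a fixed architecture.

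## 1 Introduction

This article concerns the stability of binary classifiers when the training data are drawn afresh. Two analysts who fit the same model to independent samples from one population would like to make nearly the same predictions. Small regret does not ensure this. A misspecified model may contain several classifiers with almost the same risk and very different predictions, and sampling noise then decides which one is reported. The traditional remedy is to average many fitted models [7], and averaging has stability guarantees under very weak conditions [4, 18]. However, an average of halfspaces is not a halfspace, and an average of small trees is not a small tree. When the model class was chosen for interpretability or for fast prediction, one wants a *proper* learner, whose output belongs to the class.

There are several ways to formalize stability under resampling. Sun, Qiao and Cheng [19] defined the classification instability (CIS) as the probability that two independently trained classifiers disagree on a test point. Impagliazzo, Lei, Pitassi and Sorrell [14] let the two runs share a random seed, and called a learner replicable if its two outputs are identical with high probability. Finite classes can be learned properly in this exact sense [9]. However, exact replicability implies private learnability [9], so it is already impossible for thresholds on the real line [2].

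Hopkins, Impagliazzo and Ye [13] introduced two relaxations that avoid this barrier. *Approximate* replicability asks the two outputs to agree on most of the distribution, and *pointwise* replicability asks them to agree at any fixed point with high probability. They showed that both are achievable for every class of finite VC dimension. Recently, Zhang [22] determined the optimal sample complexity of the pointwise version. These general results are obtained by averaging independently trained classifiers and rounding the average, so the learners are improper. To our knowledge, properness has been obtained only in special cases, such as thresholds and classes with an exactly replicable proper learner. This leaves a basic question open: does every class of finite VC dimension have a proper agnostic learner that is approximately replicable?

In this article, we show that the answer is no, already in VC dimension 2. Our distributions have $k$ optimal classifiers that are far from each other. We prove that two runs of any proper learner agree on one of them essentially no more often than two independent random guesses would. In other words, *the shared seed is of no use in breaking the tie*. The argument extends to any vote among a bounded number of members of the class. We also show that the obstruction is absent in VC dimension 1 and in the usual parametric models. For these classes we give a proper divide-and-conquer learner that satisfies the stronger, pointwise requirement.

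## 2 Background and key assumptions

Let $\mathcal X$ be a domain, let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be a nonempty class, and let $P$ be a distribution on $\mathcal X\times\{0,1\}$ with marginal $P_X$. We identify a classifier with the set of points that it labels 1, and write $[n]=\{1,\dots,n\}$.

### Regret, instability, and replicability

The risk of a classifier $h$ is $R(h)=P(h(X)\ne Y)$. Its regret is $R(h)-R^*$, where $R^*=\inf_{h\in\mathcal H}R(h)$. A learner with sample size $N$ is a measurable map $A$ from a training set $\mathcal D\sim P^N$ and an independent seed $r$ to a classifier. It is **$(\alpha,\beta)$-accurate** if, for every $P$, its regret is at most $\alpha$ with probability at least $1-\beta$.

Throughout, $\hat h=A(\mathcal D;r)$ and $\hat h'=A(\mathcal D';r)$ denote two runs with independent training sets and the same seed. Define

$$\operatorname{dist}(\hat h,\hat h')=P_X\big(\hat h(X)\ne\hat h'(X)\big),\qquad \mathrm{CIS}(A)=\mathbb E\operatorname{dist}(\hat h,\hat h').$$

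Following [13], we use two notions of replicability.

- The learner is **$(\rho,\gamma)$-approximately replicable** if $\mathbb P\{\operatorname{dist}(\hat h,\hat h')>\gamma\}\le\rho$ for every $P$.
- It is **$\eta$-pointwise replicable** if $\mathbb P\{\hat h(x)\ne\hat h'(x)\}\le\eta$ for every $P$ and every $x$.

Pointwise replicability gives $\mathrm{CIS}\le\eta$, and hence $(\eta/\gamma,\gamma)$-approximate replicability by Markov's inequality. In turn, $(\rho,\gamma)$-approximate replicability gives $\mathrm{CIS}\le\rho+\gamma$. Every learner has $\mathrm{CIS}\le1/2$, because $\hat h(x)$ and $\hat h'(x)$ are independent and identically distributed given $r$.

### Proper learners and votes

A learner is **proper** if its output always lies in $\mathcal H$. More generally, an **$s$-vote learner** returns members $h_1,\dots,h_s\in\mathcal H$, called the voters, together with a function $\Phi:\{0,1\}^s\to\{0,1\}$. It predicts $\Phi(h_1(x),\dots,h_s(x))$. The voters and $\Phi$ may depend on the data and the seed in any way. Weighted majorities of $s$ classifiers are a special case, and a proper learner is a 1-vote learner.

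### Key assumptions

The lower bounds place no further restriction on the learner. One of the upper bounds assumes that the class is **definable**. This means that $\mathcal X=\mathbb R^q$, that $\mathcal H=\{h_\theta:\theta\in\mathbb R^p\}$, and that the set $\{(x,\theta):h_\theta(x)=1\}$ is definable in an o-minimal expansion of the real field [20]. A definable parameter set smaller than $\mathbb R^p$ is also covered, by letting all other parameters stand for one fixed member of the class.

Any classifier computed by a fixed finite program using arithmetic, comparisons and the exponential function is of this kind [21]. Examples are halfspaces, polynomial threshold functions, decision trees of a fixed size, and neural networks of a fixed architecture with ReLU or sigmoid units.

## 3 Main results

We begin with the lower bound for proper learners.

**Theorem 1.** *There is a class $\mathcal H^\circ$ of VC dimension 2, on a countable domain, with the following property. Let $k\ge2$ be an integer, and let $0<\alpha<1/k$, $0<\beta<1$ and $\kappa>0$. For every $(\alpha,\beta)$-accurate proper learner $A$ for $\mathcal H^\circ$, of any sample size, there is a finitely supported $P$ under which*

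$$\mathbb P\Big\{\operatorname{dist}(\hat h,\hat h')\ge \frac2k-2\alpha\Big\}\ \ge\ (1-\beta)^2-\frac1k-\kappa .$$

*In particular, $\sup_P\mathrm{CIS}(A)\ge(1-2\alpha)\big((1-\beta)^2-1/2\big)$ whenever $\alpha<1/2$.*

For example, take $\alpha=\beta=0.1$ and $k=2$. Then, for some $P$, the two runs disagree on at least 80% of the population with probability at least 0.3. As $\alpha,\beta\to0$, the bound on the CIS approaches the universal upper bound $1/2$, so it is asymptotically sharp. Taking $k$ large rules out every $\rho<1$ once $\alpha$, $\beta$ and $\gamma$ are small enough.

It is instructive to compare this with improper learning. For a class of VC dimension $d$ on a countable domain, the learner of [13] has $\mathrm{CIS}\le\eta$ with $\tilde O\big(d/(\eta^2\alpha^2)+1/(\eta^2\alpha^4)\big)$ examples, and this applies to $\mathcal H^\circ$. Thus the VC dimension characterizes approximately replicable learning, but not its proper version.

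The class $\mathcal H^\circ$ is a union of finite classes $\mathcal H_L$, and the result has a finite form. For fixed $k,\alpha,\beta,\kappa$, an accurate proper learner for $\mathcal H_L$ can escape the conclusion only if $N\ge(1-o(1))\log^*|\mathcal H_L|$ (Section S.4).

The next theorem shows that a small ensemble does not help.

**Theorem 2.** *Let $s\ge1$, $0<\alpha\le1/(24s)$, $0<\beta<1$ and $\kappa>0$. For every $(\alpha,\beta)$-accurate $s$-vote learner for $\mathcal H^\circ$, of any sample size, there is a finitely supported $P$ under which*

$$\mathbb P\Big\{\operatorname{dist}(\hat h,\hat h')\ge\frac1{48s}\Big\}\ \ge\ (1-\beta)^2-\frac12-\kappa .$$

With $\beta=\rho=0.1$, an accurate and approximately replicable vote therefore needs at least $1/(48\max\{\alpha,\gamma\})$ voters. More data cannot make up for fewer voters.

Both theorems rest on one construction. The members of $\mathcal H_L$ are the paths through a graph with $L$ layers. Two vertices of a path determine the part between them, which keeps the VC dimension at 2. Consecutive layers are joined by an expander, so no statistic of a vertex is even approximately preserved along a random edge. The positive examples lie on $k$ random paths, and a proper learner has to choose one of them.

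After centering, this choice is a function of the paths that has mean zero, by symmetry. We reveal the paths layer by layer and record how much variance each layer contributes. By expansion, almost all of the variance comes from layers within the range of the sample. Two runs can be correlated only if their variance comes from common layers. In effect they must agree on a point inside the range of two independent samples, and a Ramsey argument shows that they cannot.

The Ramsey step follows Alon, Livni, Malliaris and Moran [2] and Livni and Moran [16]. Their lower bounds for thresholds do not suffice here, since thresholds do have a proper approximately replicable learner. The graph is what turns a coarse choice among $k$ alternatives into the exact choice of a layer. Reading a location from the orthogonal decomposition of a balanced function is in the spirit of Håstad's Fourier decoding [12]. The VC bound for systems of unique paths was observed in [1].

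## 4 Stabilization by quantile voting

A vote leaves the class because it combines predictions. To stay inside the class, we combine parameters instead. Averaging the parameters would not work, since the average of two good parameter vectors may be poor. We therefore select one of the local estimates by its rank, and let the shared seed choose the rank.

**Definition 1.** Divide a training set into $s$ subsamples of equal size. On each subsample, compute a local estimate $\xi_j$ in a linearly ordered set, always by the same rule. Let the seed choose $K$ uniformly from $[s]$. The *quantile vote* is $\xi_{(K)}$, the $K$th smallest local estimate.

For thresholds this is the same as rounding the average prediction at a shared random level, in the manner of [13, 14]. The quantile vote has exactly the distribution of a single local estimate, so it keeps the accuracy of that estimate. In addition, two runs fall on different sides of any fixed cut with probability at most $1/\sqrt{2s}$.

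Classes of VC dimension 1 have a tree structure [8]. It supplies an order in which the label of each point is determined by two cuts.

**Theorem 3.** *Let $\alpha,\beta,\eta\in(0,1)$. Every class of VC dimension at most 1 on a countable domain has a proper, $(\alpha,\beta)$-accurate, $\eta$-pointwise replicable learner with*

$$N=O\Big(\frac{\log(2/\beta)}{\alpha^2\eta^2}\Big).$$

Hence the dimension in Theorem 1 is the smallest possible. For a small constant $\beta$, this sample size matches the lower bound for replicably testing the bias of a coin [14].

For a class with $p$ parameters we use $p$ stages, each with fresh data. At stage $i$, the coordinates $\theta_1,\dots,\theta_{i-1}$ have already been fixed. Every subsample minimizes its empirical risk over the remaining coordinates and reports the $i$th coordinate of its minimizer. The quantile vote of these reports becomes $\theta_i$.

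**Theorem 4.** *For every definable class $\mathcal H$ there is a constant $C$ such that the following holds. For all $\alpha,\beta,\eta\in(0,1)$, the class has a proper, $(\alpha,\beta)$-accurate, $\eta$-pointwise replicable learner with*

$$N\le\Big(\frac{C\log(2/\beta)}{\alpha\eta}\Big)^{C}.$$

*With $\eta=\rho\gamma$, the learner is $(\rho,\gamma)$-approximately replicable.*

No assumption is made on $P$. In particular, we need no margin, no density and no uniqueness of the risk minimizer. The two runs may return parameters that are far apart in $\mathbb R^p$, since only their predictions have to agree.

Fixing one coordinate at a time is familiar from private learning [6, 15]. The difficulty here is that the two runs fix different values of $\theta_i$, so they face different problems at all later stages. We show that the final prediction at a point, viewed as a function of $\theta_i$, changes value only polynomially many times in the amount of data used later. It is then enough to give the earlier stages more subsamples.

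## 5 Conclusion

Finite VC dimension guarantees that an ensemble can be both accurate and stable under resampling. We have shown that it gives no such guarantee for a single member of the class, or for a vote of bounded size. For classes of VC dimension 1 and for definable classes, quantile voting does give a stable proper learner.

Two questions remain. We do not have a combinatorial characterization of the classes that admit such a learner. Also, the exponent in Theorem 4 grows rapidly with the number of parameters, and we do not know whether halfspaces can be handled with a sample size polynomial in the dimension.

---

# Supplement to: Limits of Approximate Replicability for Proper Classification

## S.1 Notation and preliminary results

We use three standard results.

**(F1) Ramsey's theorem** [10, 11]. Color the $u$-element subsets of $[L]$ with $b$ colors. If $L$ is large enough in terms of $u$, $b$ and $M$, then some $M$-element set has all of its $u$-element subsets of the same color. It suffices that $L$ exceed a tower of twos of height $u$ whose top entry is polynomial in $b$ and $M$.

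**(F2) Empirical risk minimization** [17, Theorem 6.8]. There is an absolute constant $C_0$ such that the following holds for classes of VC dimension at most $d$. Any empirical risk minimizer on $n\ge C_0(d+\log(2/\beta))/\alpha^2$ examples has regret at most $\alpha$ with probability at least $1-\beta$.

**(F3) Uniform finiteness** [20, Chapter 3]. In an o-minimal expansion of the real field, definability is preserved by Boolean operations, projections and composition, and definable sets and maps are Borel. In any definable family of subsets of $\mathbb R$, the number of boundary points of a member is bounded by a constant.

We now construct $\mathcal H^\circ$. Given $L$, put $V=\mathbb F_2^{L^2}$ and $Q=4L^4$. Part (ii) of the next lemma is the usual expansion of random Cayley graphs [3].

**Lemma 1.** *For every sufficiently large $L$, there are vectors $\sigma_{t,a}\in V$, for $2\le t\le L$ and $a\in[Q]$, with the following properties.*

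*(i) No nonempty collection of at most $2L$ of them, with distinct indices, sums to zero.*

*(ii) For every $t$ and every nonzero $\chi\in V$, we have $\big|Q^{-1}\sum_a(-1)^{\langle\chi,\sigma_{t,a}\rangle}\big|\le1/L$.*

*(iii) Let $B_\ell$ be the set of sums of at most $\ell$ of the vectors, including the empty sum. Then $|B_{6L}|\le|V|/L$.*

*Proof.* Draw the vectors independently and uniformly. There are at most $(LQ+1)^{6L}=2^{O(L\log L)}$ collections of at most $6L$ indices, which gives (iii) for large $L$. The sum of a nonempty collection is uniform, so (i) fails with probability at most $2^{O(L\log L)-L^2}$. By Hoeffding's inequality and a union bound, (ii) fails with probability at most $L\cdot2^{L^2}\cdot2e^{-2L^2}$. Both probabilities tend to zero. ∎

Fix such vectors for each sufficiently large $L$. A *path* is a map $\pi:[L]\to V$ such that $\pi(t)-\pi(t-1)\in\{\sigma_{t,a}:a\in[Q]\}$ for all $t\ge2$. We identify $\pi$ with the subset $\{(t,\pi(t)):t\in[L]\}$ of $\mathcal X_L=[L]\times V$, and call $t$ the *position* of the point $(t,\pi(t))$. Let $\mathcal H_L$ be the set of all paths.

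The domain of $\mathcal H^\circ$ is the disjoint union of the sets $\mathcal X_L$ and one further point $*$. The class is $\mathcal H^\circ=\bigcup_L\mathcal H_L$. No member contains $*$.

**Lemma 2.** *The class $\mathcal H^\circ$ has VC dimension 2.*

*Proof.* Suppose two paths in $\mathcal H_L$ agree at positions $t<t'$. Then their steps between $t$ and $t'$ have the same sum. If the steps differed somewhere, the differing steps would violate Lemma 1(i). Hence the paths agree at every position from $t$ to $t'$.

Three shattered points would have to lie on one path. Every member that contains the outer two then contains the middle one, which is a contradiction. On the other hand, two consecutive points of a path are shattered. Changing the step between them gives paths that contain either one alone, and translating the path gives one that contains neither. ∎

The next lemma contains the main step. Let $\pi_1,\dots,\pi_k$ be independent uniformly random paths in $\mathcal H_L$, independent of the seed $r$. Write

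$$Z_t=(\pi_1(t),\dots,\pi_k(t)),\qquad Z=(Z_1,\dots,Z_L).$$

Two subsets $I,I'$ of a set $\Lambda\subseteq[L]$ are *separated in $\Lambda$* if no element of $I$ equals an element of $I'$ or is adjacent to one in the ordering of $\Lambda$.

**Lemma 3.** *For all $n,k\ge1$ and $\varepsilon\in(0,1)$, the following holds when $L$ is large enough. Suppose that for each $n$-element set $I\subseteq[L]$, we are given functions $f_I$ and $g_I$ of $(r,(Z_t)_{t\in I})$ with values in $[-1,1]^k$, such that*

$$\mathbb E[f_I\mid r]=\mathbb E[g_I\mid r]=0 .$$

*Then there is a set $\Lambda\subseteq[L]$ of size $\lceil6n^2/\varepsilon\rceil$ such that $\mathbb E\langle f_I,g_{I'}\rangle\le\varepsilon$ for all $n$-element sets $I,I'$ that are separated in $\Lambda$.*

We apply the lemma to the following distributions. Given $w\in(0,1]$, a set $\Lambda\subseteq[L]$ and paths $\pi_1,\dots,\pi_k\in\mathcal H_L$, let $P$ be the law of

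$$(X,Y)=\begin{cases}(*,\,0)&\text{with probability }1-w,\\ \big((t,\pi_j(t)),\,1\big)&\text{with probability }w,\end{cases}\tag{S.1}$$

where $t$ and $j$ are independent and uniform on $\Lambda$ and $[k]$.

For two runs of an $s$-vote learner, define

$$c_j=P_X\{x\in\pi_j:\hat h(x)=1\},\qquad c=\sum_{j=1}^kc_j,$$

$$W=\sum_{j=1}^k\frac{c_j}{c}\,\mathbf 1\{\text{some voter of }\hat h'\text{ meets }\pi_j\},$$

with $W=0$ when $c=0$. When the paths are disjoint, $c$ is the mass of positive examples covered by the first run. The quantity $W$ is the fraction of that mass lying on paths touched by the second run.

**Theorem S.1.** *Fix $s,k\ge1$, $w,c_0\in(0,1]$, $\kappa>0$, and an $s$-vote learner for $\mathcal H^\circ$. There is a distribution of the form (S.1) such that no member of $\mathcal H^\circ$ meets two of the paths $\pi_j$, and*

$$\mathbb E\big[W\,\mathbf 1\{c\ge c_0\}\big]\le\frac sk+\kappa .$$

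The first conclusion implies that the $k$ paths are disjoint, since each of them is a member of $\mathcal H^\circ$.

## S.2 Proof for Lemma 3

A uniformly random path has a uniform starting point and independent uniform steps. Hence $(Z_t)$ is a Markov chain, and each $Z_t$ is uniform on $V^k$.

The characters of $V^k$ form an orthonormal basis of eigenfunctions of each transition operator. The eigenvalue of a nonconstant character is a product of $k$ numbers in $[-1,1]$. By Lemma 1(ii), at least one of these numbers has absolute value at most $1/L$. Therefore every mean-zero function $\varphi:V^k\to\mathbb R^k$ satisfies

$$\mathbb E\big\|\mathbb E[\varphi(Z_t)\mid Z_{t-1}]\big\|^2\le L^{-2}\,\mathbb E\|\varphi(Z_t)\|^2,\qquad 2\le t\le L.\tag{S.2}$$

**The variance contributed by each layer.** Let $\mathcal F_t=\sigma(r,Z_1,\dots,Z_t)$ for $0\le t\le L$, and let $\Delta_tf=\mathbb E[f\mid\mathcal F_t]-\mathbb E[f\mid\mathcal F_{t-1}]$. Define

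$$e_I(t)=\mathbb E\|\Delta_tf_I\|^2+\mathbb E\|\Delta_tg_I\|^2 .$$

The conditional means given $\mathcal F_0$ vanish, so $f_I=\sum_t\Delta_tf_I$ and $g_I=\sum_t\Delta_tg_I$. Orthogonality of martingale differences gives $\sum_te_I(t)\le2k$. It also gives

$$\mathbb E\langle f_I,g_{I'}\rangle=\sum_{t=1}^L\mathbb E\langle\Delta_tf_I,\Delta_tg_{I'}\rangle\le\sum_{t=1}^L\sqrt{e_I(t)\,e_{I'}(t)} .\tag{S.3}$$

We claim that

$$\sum_{t>\max I}e_I(t)=0,\qquad\sum_{t<\min I}e_I(t)\le\frac{2k}{L^2}.\tag{S.4}$$

The first statement holds because $f_I$ and $g_I$ are $\mathcal F_{\max I}$-measurable. For the second, put $a=\min I$. There is nothing to prove if $a=1$, so assume $a\ge2$. By the Markov property, $\mathbb E[f_I\mid\mathcal F_a]=\varphi(r,Z_a)$ for a function $\varphi$ that has mean zero given $r$. Applying (S.2) for each value of $r$, we obtain

$$\sum_{t<a}\mathbb E\|\Delta_tf_I\|^2=\mathbb E\big\|\mathbb E[\varphi(r,Z_a)\mid r,Z_{a-1}]\big\|^2\le\frac{k}{L^2}.$$

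The same bound holds for $g_I$, and (S.4) follows.

**The choice of $\Lambda$.** Put $\delta=\varepsilon^2/(16kn)$ and $E_I(y)=\sum_{t\le y}e_I(t)$. Color each set $J=\{y_0<\dots<y_n\}\subseteq[L]$ with the vector

$$\Big(\big\lfloor E_{J\setminus\{y_l\}}(y_l)/\delta\big\rfloor\Big)_{l=0}^n .$$

There are at most $(2k/\delta+1)^{n+1}$ colors, a number that does not depend on $L$. Take $L\ge6k/\varepsilon$ large enough that (F1) gives a monochromatic set $\Lambda$ of size $\lceil6n^2/\varepsilon\rceil$.

Let $I\subseteq\Lambda$ have $n$ elements, and let $y<y'$ be points of $\Lambda\setminus I$ with no element of $I$ between them. The rank of $y$ in $I\cup\{y\}$ equals the rank of $y'$ in $I\cup\{y'\}$. These two sets have the same color, so

$$E_I(y')-E_I(y)<\delta.\tag{S.5}$$

For $y\in\Lambda$, let $y^-$ and $y^+$ be its predecessor and successor in $\Lambda$. Set $y^-=0$ for the least element and $y^+=L$ for the greatest. Define

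$$\Gamma(I)=\bigcup_{y\in I}\,(y^-,y^+].$$

The complement of $\Gamma(I)$ in $[L]$ consists of positions below $\min I$, positions above $\max I$, and at most $n-1$ intervals $(y^+,\tilde y^-]$. In each such interval, $y<\tilde y$ are consecutive elements of $I$ and $y^+<\tilde y^-$, so (S.5) applies to its endpoints. Together with (S.4), this gives

$$\sum_{t\notin\Gamma(I)}e_I(t)\le\frac{2k}{L^2}+n\delta\le\frac{\varepsilon^2}{8k}.$$

If $I$ and $I'$ are separated in $\Lambda$, then $\Gamma(I)$ and $\Gamma(I')$ are disjoint. Every position therefore lies outside at least one of them. By (S.3) and the Cauchy–Schwarz inequality,

$$\mathbb E\langle f_I,g_{I'}\rangle\le2\sqrt{2k\cdot\frac{\varepsilon^2}{8k}}=\varepsilon .\qquad∎$$

## S.3 Proof for Theorem S.1

Choose $\varepsilon\in(0,1)$ so small that

$$\frac{s/k+3\varepsilon}{1-\varepsilon}+\varepsilon\le\frac sk+\kappa .$$

Choose $n_0\ge1$ with $(1-c_0)^{n_0}\le\varepsilon$. Let $N$ be the sample size of the learner, and put $n=N+n_0$. Take $L\ge k^2/\varepsilon$ large enough for Lemma 3, and draw the paths $\pi_1,\dots,\pi_k\in\mathcal H_L$ independently and uniformly.

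**The paths are far apart.** Let $G$ be the event that $\pi_j(1)-\pi_l(1)\notin B_{6L}$ for all $j\ne l$. By Lemma 1(iii), $\mathbb P(G^c)\le k^2/L\le\varepsilon$.

If the difference of two paths lies in $B_\ell$ at one position, then it lies in $B_{\ell+2L}$ at every position. This has two consequences for any $\pi\in\mathcal H_L$ and any position $t$.

- (a) If $\pi$ meets $\pi_j$, then $\pi(t)-\pi_j(t)\in B_{2L}$.
- (b) On $G$, at most one index $j$ satisfies $\pi(t)-\pi_j(t)\in B_{2L}$. Indeed, two such indices $j,l$ would give $\pi_j(t)-\pi_l(t)\in B_{4L}$, and hence $\pi_j(1)-\pi_l(1)\in B_{6L}$.

In particular, on $G$ no member of $\mathcal H^\circ$ meets two of the paths.

**One run as a function of the paths.** Given positions $t_1,\dots,t_n$, draw independent marks $j_1,\dots,j_n$. Each mark equals 0 with probability $1-w$ and is otherwise uniform on $[k]$. The $i$th example is $(*,0)$ if $j_i=0$, and is $((t_i,\pi_{j_i}(t_i)),1)$ otherwise.

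Run the learner on the first $N$ examples to obtain $\hat h$. The last $n_0$ examples are held out and serve only the analysis. For $j\in[k]$, define two indicators.

- $U_j=1$ if some held-out example has a nonzero mark and is predicted 1 by $\hat h$, and the first such example has mark $j$.
- $T_j=1$ if some voter $\pi$ of $\hat h$ belongs to $\mathcal H_L$ and satisfies $\pi(t_1)-\pi_j(t_1)\in B_{2L}$.

We always have $\sum_jU_j\le1$. By (b), we have $\sum_jT_j\le s$ on $G$.

For an $n$-element set $I\subseteq[L]$, take $t_1,\dots,t_n$ to be a uniformly random ordering of $I$, and set

$$u_{I,j}=\mathbb E[U_j\mid Z,r],\qquad v_{I,j}=\mathbb E[T_j\mid Z,r].$$

These are functions of $(r,(Z_t)_{t\in I})$ only. Let $\bar u_I$ and $\bar v_I$ be their averages over $j$, and define

$$f_I=(u_{I,j}-\bar u_I)_{j\in[k]},\qquad g_I=(v_{I,j}-\bar v_I)_{j\in[k]}.$$

Suppose we relabel the paths and the nonzero marks by the same permutation of $[k]$. This preserves their joint law and leaves the examples unchanged, while it permutes the $U_j$ and the $T_j$. Hence $\mathbb E[u_{I,j}\mid r]$ and $\mathbb E[v_{I,j}\mid r]$ do not depend on $j$. It follows that $\mathbb E[f_I\mid r]=\mathbb E[g_I\mid r]=0$. Let $\Lambda$ be the set that Lemma 3 gives for these functions.

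**Two runs.** Now perform two runs with the same $Z$ and $r$. Draw all $2n$ positions independently and uniformly from $\Lambda$, and draw all marks independently. Primes refer to the second run. Given $Z$, the examples are independent with law (S.1).

The probability that two of the $2n$ positions are equal or adjacent in $\Lambda$ is at most $\binom{2n}2\cdot3/|\Lambda|\le\varepsilon$. Condition on the complementary event, and on the sets $I,I'$ of positions used by the two runs. These sets are separated in $\Lambda$, and their orderings are uniform and independent. The conditional expectation of $\sum_jU_jT'_j$ is therefore

$$\mathbb E\sum_ju_{I,j}v_{I',j}=\mathbb E\langle f_I,g_{I'}\rangle+\frac1k\,\mathbb E\Big[\Big(\sum_ju_{I,j}\Big)\Big(\sum_jv_{I',j}\Big)\Big]\le\varepsilon+\frac sk+\mathbb P(G^c).$$

Since $0\le\sum_jU_jT'_j\le1$, removing the conditioning gives $\mathbb E\sum_jU_jT'_j\le s/k+3\varepsilon$. Consequently, there is a value of $Z$ in $G$ for which

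$$\mathbb E\Big[\sum_jU_jT'_j\ \Big|\ Z\Big]\le\frac{s/k+3\varepsilon}{1-\varepsilon}.\tag{S.6}$$

Fix this value. Together with $\Lambda$ and $w$, it determines $P$.

It remains to relate (S.6) to $W$. By (a), $T'_j=1$ whenever a voter of $\hat h'$ meets $\pi_j$. Given the two outputs, and provided $c>0$, the probability that $U_j=1$ is $(1-(1-c)^{n_0})\,c_j/c$. The left side of (S.6) is therefore at least

$$\mathbb E\big[(1-(1-c)^{n_0})\,W\big]\ge\mathbb E\big[W\,\mathbf 1\{c\ge c_0\}\big]-\varepsilon .$$

The choice of $\varepsilon$ completes the proof. ∎

## S.4 Proof for Theorem 1

Lemma 2 gives the VC dimension. Apply Theorem S.1 with $s=1$, $w=1$ and $c_0=1/k-\alpha$.

Let $\mathcal E$ be the event that both runs have regret at most $\alpha$. The runs are independent and identically distributed given $r$, so Jensen's inequality gives

$$\mathbb P(\mathcal E)=\mathbb E\Big[\mathbb P\big(R(\hat h)-R^*\le\alpha\mid r\big)^2\Big]\ge(1-\beta)^2.\tag{S.7}$$

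Each path $\pi_j$ has risk $1-1/k$, and $\hat h$ has risk $1-c$. On $\mathcal E$, each of the two outputs therefore covers mass at least $c_0$. Each output then meets exactly one of the $k$ paths. It follows that $W=1$ if they meet the same path, and $W=0$ otherwise.

By Theorem S.1, $\mathbb P(\mathcal E,\,W=1)\le1/k+\kappa$. On the event $\mathcal E\cap\{W=0\}$, the two outputs cover disjoint parts of the support of $P_X$, so $\operatorname{dist}(\hat h,\hat h')\ge2c_0$. This event has probability at least $(1-\beta)^2-1/k-\kappa$, which is the first assertion. The bound on the CIS follows by taking $k=2$ and letting $\kappa\to0$. ∎

**The finite form.** The proof uses a single class $\mathcal H_L$, so it also applies to a learner for that class. Fix $k,\alpha,\beta,\kappa$. Then $n=N+O(1)$, the set $\Lambda$ has size $O(n^2)$, and the coloring has $2^{O(n\log n)}$ colors. By the quantitative part of (F1), the proof goes through whenever $\log^*L\ge N+O(\log^*N)$.

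Moreover, $|\mathcal H_L|\le2^{L^2}Q^L$, so $\log^*|\mathcal H_L|\le\log^*L+O(1)$. Hence a learner that escapes the conclusion must have $N\ge(1-o(1))\log^*|\mathcal H_L|$ as $L\to\infty$.

## S.5 Proof for Theorem 2

Apply Theorem S.1 with $k=4s$, $w=1/3$ and $c_0=1/(24s)$, and with $\kappa/2$ in place of $\kappa$. Each path has mass $1/(12s)$, so $R^*\le1/3-1/(12s)$.

On the event $\mathcal E$ of (S.7), both outputs have risk at most $1/3-c_0$. The example $(*,0)$ has mass $2/3$, so both outputs predict 0 at $*$. The risk of $\hat h$ is then $1/3-c$, which gives $c\ge c_0$.

No voter contains $*$. Hence the combining function of the second run satisfies $\Phi'(0,\dots,0)=0$, and $\hat h'$ vanishes on every path that its voters do not meet. On $\mathcal E$ we conclude that

$$\operatorname{dist}(\hat h,\hat h')\ge c\,(1-W)\ge c_0(1-W).$$

By Markov's inequality and Theorem S.1,

$$\mathbb P\big(\mathcal E,\ W>1/2\big)\le2\Big(\frac14+\frac\kappa2\Big)=\frac12+\kappa .$$

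Together with (S.7), this shows that the distance is at least $c_0/2=1/(48s)$ with probability at least $(1-\beta)^2-1/2-\kappa$. ∎

## S.6 Proof for Theorem 3

We first record the two properties of the quantile vote. An *interval* of a linearly ordered set is a convex subset, which may be empty or a single point. In our applications the local estimates are real-valued or take countably many values, so the events below are measurable.

**Lemma 4.** *Let $\xi_1,\dots,\xi_s,\xi'_1,\dots,\xi'_s$ be independent and identically distributed in a linearly ordered set. Let $K$ be independent of them and uniform on $[s]$.*

*(i) The order statistic $\xi_{(K)}$ has the same law as $\xi_1$.*

*(ii) Suppose the ordered set is partitioned into at most $B+1$ intervals, and a function $\varphi$ is constant on each of them. Then*

$$\mathbb P\big\{\varphi(\xi_{(K)})\ne\varphi(\xi'_{(K)})\big\}\le\frac{B}{\sqrt{2s}}.$$

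*Proof.* Given $\xi_1,\dots,\xi_s$, the value $\xi_{(K)}$ is a uniformly chosen entry of the list. This proves (i).

For (ii), fix an initial segment $S$ of the order. Let $M$ and $M'$ count the $\xi_j$ and the $\xi'_j$ that lie in $S$. Then $\xi_{(K)}\in S$ exactly when $K\le M$, and $\xi'_{(K)}\in S$ exactly when $K\le M'$. The counts are independent binomial variables with the same law, each with variance at most $s/4$. So $S$ contains exactly one of the two order statistics with probability

$$\frac{\mathbb E|M-M'|}{s}\le\frac{\sqrt{s/2}}{s}=\frac1{\sqrt{2s}}.$$

If the two values of $\varphi$ differ, this happens for one of the at most $B$ initial segments determined by the partition. A union bound completes the proof. ∎

Now let $\mathcal H$ have VC dimension at most 1. Fix $h_0\in\mathcal H$, and put

$$S_x=\{h\in\mathcal H:h(x)\ne h_0(x)\}.$$

Any two sets $S_x$ and $S_{x'}$ are nested or disjoint. Otherwise $S_x\cap S_{x'}$, $S_x\setminus S_{x'}$ and $S_{x'}\setminus S_x$ would all be nonempty, and one member of each, together with $h_0$, would shatter $\{x,x'\}$.

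We claim that $\mathcal H$ has a linear order in which every $S_x$ is an interval. For a finite subset $F\subseteq\mathcal H$ this follows by induction on $|F|$. Among the sets $S_x\cap F$ that differ from $F$, the maximal ones are disjoint. We order each of them by induction, concatenate these orders, and append the remaining elements of $F$. For the whole class, the requirement is a family of conditions that each involve at most three classifiers. The claim therefore follows from the compactness theorem of propositional logic.

In this order, the map $h\mapsto h(x)$ is constant on each of three intervals, for every $x$. Take $s=\lceil2/\eta^2\rceil$ subsamples, each of size $O(\log(2/\beta)/\alpha^2)$ as in (F2). Apply a fixed empirical risk minimization rule to each subsample, and return the quantile vote.

The output lies in $\mathcal H$. It is $(\alpha,\beta)$-accurate by Lemma 4(i) and (F2). It is $\eta$-pointwise replicable by Lemma 4(ii) with $B=2$. ∎

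## S.7 Proof for Theorem 4

We need an empirical risk minimizer that is described by a bounded number of examples. The following lemma is a standard consequence of the cylindrical method (see, for example, [5]). We include a proof for completeness.

**Lemma 5.** *Let $\{S_z:z\in\mathbb R^a\}$ be a definable family of subsets of $\mathbb R^p$. There are an integer $\ell$ and a finite set $\mathcal G$ of definable maps $(\mathbb R^a)^\ell\to\mathbb R^p$ with the following property. For every nonempty finite $T\subset\mathbb R^a$ and every $\theta\in\mathbb R^p$, there are $g\in\mathcal G$ and $z_1,\dots,z_\ell\in T$ such that*

$$g(z_1,\dots,z_\ell)\in S_z\iff\theta\in S_z\qquad\text{for all }z\in T.$$

*Proof.* We use induction on $p$. The case $p=0$ is trivial. For $p\ge1$, write $\theta=(u,t)$ with $u\in\mathbb R^{p-1}$ and $t\in\mathbb R$.

By (F3), there are definable functions $b_1,\dots,b_m$, with $m\ge1$, such that the boundary of $\{t:(u,t)\in S_z\}$ is always contained in $\{b_1(z,u),\dots,b_m(z,u)\}$. Let $\psi_1,\dots,\psi_E$ be the list of all functions

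$$\psi(z,z',u)=\frac{b_i(z,u)+b_j(z',u)}2+\tau,\qquad i,j\in[m],\quad\tau\in\{-1,0,1\}.$$

Fix $T$ and $\theta=(u,t)$. The numbers $b_i(z,u)$, for $i\in[m]$ and $z\in T$, cut the line into points and open intervals. On each of these pieces, membership of $(u,\cdot)$ in every $S_z$ with $z\in T$ is constant. Each piece contains a value $\psi_e(z,z',u)$ with $z,z'\in T$. Choose $e_0,z_0,z_0'$ so that $\psi_{e_0}(z_0,z_0',u)$ lies in the same piece as $t$.

Now consider the definable family of subsets of $\mathbb R^{p-1}$ given by

$$S'_{(z,z',z'',e)}=\big\{\tilde u:\ (\tilde u,\psi_e(z,z',\tilde u))\in S_{z''}\big\},$$

where the set is taken to be empty if $e\notin[E]$. Apply the induction hypothesis to this family, the index set $T^3\times[E]$ and the point $u$. It gives a point $u^*$ that lies in the same sets as $u$. Since $e$ has finitely many values, $u^*$ is obtained from a bounded number of elements of $T$ by one of finitely many definable maps.

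The point $(u^*,\psi_{e_0}(z_0,z_0',u^*))$ lies in the same sets $S_z$, $z\in T$, as the point $(u,\psi_{e_0}(z_0,z_0',u))$, and hence in the same sets as $\theta$. It has the required form. ∎

**The learner.** Write $\theta_{<i}=(\theta_1,\dots,\theta_{i-1})$. For each $i\in[p]$, apply Lemma 5 to the sets

$$\{(\theta_i,\dots,\theta_p):h_\theta(x)=1\},$$

indexed by $z=(\theta_{<i},x)$. This gives a finite set $\mathcal G_i$ of definable maps $g(\theta_{<i},x_1,\dots,x_\ell)\in\mathbb R^{p-i+1}$. By adding unused arguments, we may take the same $\ell$ for every $i$. The case $i=1$ shows that $\mathcal H$ has polynomial growth, so its VC dimension $d$ is finite.

Stage $i$ uses $s_i$ fresh subsamples, each of size

$$n=\big\lceil C_0\,p^2\big(d+\log(2p/\beta)\big)/\alpha^2\big\rceil .$$

The numbers $s_i$ are chosen below. A *candidate* at stage $i$ consists of a map $g\in\mathcal G_i$ and the indices of $\ell$ examples from one subsample of that stage. It proposes the parameter vector $(\theta_{<i},g(\theta_{<i},x_1,\dots,x_\ell))$.

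Each subsample selects, among its own candidates, the one with the fewest errors on that subsample. Ties are broken by a fixed ordering of the maps and indices. By Lemma 5, the selected vector minimizes the empirical risk among all parameters that extend $\theta_{<i}$. Its $i$th coordinate is the local estimate of the subsample.

We let $\theta_i$ be the quantile vote of the $s_i$ local estimates, with equal estimates ordered by the index of the subsample. The seed consists of independent ranks $K_1,\dots,K_p$, one for each stage. The output is $h_\theta\in\mathcal H$, so the learner is proper.

**Accuracy.** Let $R_i$ be the infimum of the risk over all parameters that extend $(\theta_1,\dots,\theta_i)$. Then $R_0=R^*$, and $R_p$ is the risk of the output.

Condition on $\theta_{<i}$. By Lemma 4(i), $\theta_i$ is distributed as the $i$th coordinate of the minimizer selected by a single subsample. By (F2), that minimizer has risk at most $R_{i-1}+\alpha/p$ with probability at least $1-\beta/p$. Hence $R_i\le R_{i-1}+\alpha/p$ with at least this probability. A union bound over the stages shows that the learner is $(\alpha,\beta)$-accurate, for any choice of $s_1,\dots,s_p$.

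**Dependence on one coordinate.** Let $N_i=n\sum_{j>i}s_j$ be the number of examples used after stage $i$.

**Lemma 6.** *There is a constant $C_1$, depending only on the class and its parametrization, with the following property. Fix a stage $i$, a prefix $\theta_{<i}$, a point $x$, and the examples and ranks of all later stages. Let $\varphi(t)$ be the final prediction at $x$ when the learner is continued from $\theta_i=t$. Then $\mathbb R$ can be partitioned into at most $C_1(N_i+1)^{C_1}$ intervals, on each of which $\varphi$ is constant.*

*Proof.* For $i<j\le p+1$, a *history before stage $j$* is a list of one candidate from each of the stages $i+1,\dots,j-1$. A history determines $\theta_{i+1},\dots,\theta_{j-1}$ as functions of $t$, by adopting at each stage the coordinate that its candidate proposes. For every history, whether or not the learner follows it, consider the following statements about $t$.

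1. For $j\le p$: a given candidate of stage $j$ predicts 1 on a given example of that stage.
2. For $j\le p$: one given candidate of stage $j$ proposes a smaller $j$th coordinate than another.
3. For $j=p+1$: the resulting classifier predicts 1 at $x$.

Each statement is specified by a bounded number of maps from the finite sets $\mathcal G_j$ and a bounded number of examples. Hence there are at most $C_2(N_i+1)^{C_2}$ statements, for a constant $C_2$.

The set of $t$ for which a statement holds belongs to one of finitely many definable families. The parameters of these families are $\theta_{<i}$, $x$ and the examples involved. By (F3), each such set has at most $C_3$ boundary points, for a constant $C_3$. All these boundary points together divide $\mathbb R$ into at most $2C_2C_3(N_i+1)^{C_2}+1$ points and open intervals. Every statement has a constant truth value on each piece.

Given the history so far, the statements of the first type determine which candidate each subsample selects. Those of the second type determine which of these candidates wins the quantile vote. By induction over the stages, the learner follows the same history for all $t$ in one piece. The statement of the third type then determines $\varphi(t)$. ∎

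**Replicability.** Starting from $N_p=0$, define for $i=p,p-1,\dots,1$,

$$s_i=\Big\lceil\Big(\frac{p\,C_1(N_i+1)^{C_1}}{\eta}\Big)^2\Big\rceil,\qquad N_{i-1}=N_i+ns_i .\tag{S.8}$$

Write the two training sets by stages, as $(\mathcal D_1,\dots,\mathcal D_p)$ and $(\mathcal D'_1,\dots,\mathcal D'_p)$. For $0\le i\le p$, let $\hat h^{(i)}$ be the output of the learner, with the shared seed, on

$$(\mathcal D'_1,\dots,\mathcal D'_i,\mathcal D_{i+1},\dots,\mathcal D_p).$$

Thus $\hat h^{(0)}=\hat h$ and $\hat h^{(p)}=\hat h'$.

Fix $x$ and $i\in[p]$, and condition on everything except $\mathcal D_i$, $\mathcal D'_i$ and $K_i$. The runs that produce $\hat h^{(i-1)}$ and $\hat h^{(i)}$ enter stage $i$ with the same prefix. Their $2s_i$ local estimates at that stage are therefore independent and identically distributed. They use the same examples and ranks afterwards, so their predictions at $x$ are the values of a single function $\varphi$ at their two quantile votes. By Lemma 6, Lemma 4(ii) and (S.8),

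$$\mathbb P\big\{\hat h^{(i-1)}(x)\ne\hat h^{(i)}(x)\big\}\le\frac{C_1(N_i+1)^{C_1}}{\sqrt{2s_i}}\le\frac\eta p .$$

Summing over $i$ gives $\mathbb P\{\hat h(x)\ne\hat h'(x)\}\le\eta$.

**Sample size.** We may assume $C_1\ge1$. By (S.8), there is a constant $C_4$ such that

$$N_{i-1}+1\le C_4\,n\,\eta^{-2}(N_i+1)^{2C_1}.$$

The recursion has $p$ steps, so the total sample size $N=N_0$ is bounded by a fixed power of $C_4n/\eta^2$. Substituting the value of $n$ gives the stated bound. Finally, approximate replicability with $\eta=\rho\gamma$ follows from Markov's inequality. ∎
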